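# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE LIU–YUAN TRUST REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Liu and Yuan(2001) asserts that, if the penalty parameter of their algorithm stays bounded, every feasible accumulation point satisfying the Mangasarian-Fromovitz condition is a Kuhn-Tucker point. We show that this theorem is false under its stated assumptions, and we give a short elementary proof of a corrected version. The correction adds one condition on the normal step and one on the accepted steps, and two examples show that neither can be dropped. No added condition is needed if the model Hessians are uniformly positive definite, or if two small changes are made to the algorithm. As in the original analysis, the iterates, radii and model Hessians are assumed bounded, and the measure of constraint violation is convex in the constraint values.

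Key words: Trust region algorithm, Nonlinear programming, Global convergence, Counterexample.

## 1. Introduction

Convergence theorems for trust region methods come in two strengths. In the unconstrained case, accepting every step that lowers the objective gives a subsequence of gradients tending to zero, see Powell(1975). Requiring a fixed fraction of the predicted reduction makes every accumulation point stationary, see Shultz, Schnabel and Byrd(1985). An example of Yuan(1998) shows that the first rule does not give the second conclusion. A recent account is given by Rieussec and Bastin(2026).

We are concerned with the problem

$$\min\ f(x) \tag{1.1}$$
$$\text{s.t.}\quad c_i(x)=0,\quad i\in E, \tag{1.2}$$
$$\phantom{\text{s.t.}}\quad c_i(x)\ge 0,\quad i\in I, \tag{1.3}$$

where $x\in\Re^n$ and the index sets $E$, $I$ are finite and possibly empty. Burke(1992) and Yuan(1995) studied trust region methods for it based on exact penalty functions. Liu and Yuan(2001) proposed a method of this kind whose trial step has two components, each given by its own subproblem. Their Theorem 3.6 claims that, when the penalty parameter is bounded, every feasible accumulation point satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ) is a Kuhn-Tucker point. We know of no other proof of this statement and of no earlier correction.

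**The theorem cannot be proved as printed, because it is false.** There are two independent reasons. The algorithm accepts every step that lowers the merit function, so it can cycle in the manner of Yuan(1998). Also, the first (normal) component of the step can move too far into the interior of an active inequality, and the second component is not allowed to move back.

In this paper we exclude these two effects by conditions (A) and (B) of Section 3, and then prove the original conclusion (Theorem 3.4). Condition (A) is void when there are only equality constraints, and (B) holds whenever the iterates converge. Both hold automatically for uniformly positive definite model Hessians, and for a slightly modified algorithm with indefinite ones.

The proof is also simpler than the original argument. That argument uses three auxiliary quadratic programs, two appeals to perturbation theory for quadratic programming, a case analysis of the radii, and an unproved lower bound on a damping factor $\tau_k$. We need none of these. We insert one comparison vector into each subproblem and finish with a monotonicity argument. The only result quoted from optimization theory is Farkas' lemma.

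Several ingredients are known. The use of a strictly feasible descent direction under MFCQ follows Fletcher, Leyffer and Toint(2002), see also Kiessling, Leyffer and Vanaret(2024). Lemma 3.2 is a simple case of the error bounds of Robinson(1975). Trapping the iterates by comparing their movement with the decrease of the merit function is a standard device, see Shultz, Schnabel and Byrd(1985) and Absil, Mahony and Andrews(2005). Condition (A) is a weak form of the normal step bound of Dennis, El-Alem and Maciel(1997).

Section 2 recalls the algorithm, and Section 3 contains the whole proof of the corrected theorem. Section 4 discusses the added conditions, and Section 5 gives the counterexamples.

We write $g_k=\nabla f(x_k)$, $c_k=c(x_k)$ and $\nabla c_k=\nabla c(x_k)$. The vector $y_-$ has components $y_i$ for $i\in E$ and $\min\{y_i,0\}$ for $i\in I$.

## 2. The Algorithm

The merit function is

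$$P(x,\mu)=f(x)+\mu\|c(x)_-\|. \tag{2.1}$$

Throughout, the norm is one for which $y\mapsto\|y_-\|$ is convex, for instance any $L_p$ norm. Liu and Yuan speak of an arbitrary norm, but they use this convexity in their inequality (3.3). Being convex and positively homogeneous, $\|y_-\|$ is subadditive. Hence it does not increase when components with $i\in I$ are increased.

Put $h_k=\|(c_k)_-\|$, $I_k=\{i\in I: c_i(x_k)\le0\}$, $J_k=E\cup I_k$, and

$$\ell_k(d)=\|(c_{J_k}+\nabla c_{J_k}^Td)_-\|, \tag{2.2}$$

where the constraints are evaluated at $x_k$ and components outside $J_k$ are set to zero. Then $\ell_k$ is convex and $\ell_k(0)=h_k$. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, the normal step $d_{k1}$ solves

$$\min\ \psi_k(d)=\tfrac12d^TB_kd+\mu_k\ell_k(d)\quad\text{s.t.}\quad\|d\|_2\le\delta\Delta_k. \tag{2.3}$$

Let $v_k=\tau_kd_{k1}$, where $\tau_k$ is the largest number in $(0,1]$ for which $c_i(x_k)+\nabla c_i(x_k)^Tv_k\ge0$ for all $i\in I\setminus I_k$. Next, $d_{k2}$ solves

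$$\min\ \varphi_k(d)=g_k^Td+\tfrac12d^TB_kd \tag{2.4}$$
$$\text{s.t.}\quad \nabla c_i(x_k)^Td=0,\quad i\in E, \tag{2.5}$$
$$\nabla c_i(x_k)^Td\ge0,\quad i\in I_k, \tag{2.6}$$
$$c_i(x_k)+\nabla c_i(x_k)^T(v_k+d)\ge0,\quad i\in I\setminus I_k, \tag{2.7}$$
$$\|v_k+d\|_2\le\Delta_k. \tag{2.8}$$

The trial step is $s_k=v_k+d_{k2}$. By (2.5)-(2.7) and convexity,

$$\|(c_k+\nabla c_k^Ts_k)_-\|=\ell_k(s_k)\le\ell_k(v_k)\le(1-\tau_k)h_k+\tau_k\ell_k(d_{k1}). \tag{2.9}$$

The reduction of $P(\cdot,\mu)$ predicted by the model is therefore

$$Pred_k(\mu)=-\varphi_k(s_k)+\mu[h_k-\ell_k(s_k)]. \tag{2.10}$$

**Algorithm 2.1** (Liu and Yuan(2001)).

*Step 0.* Choose $x_0$, $B_0$, $\Delta_0>0$, $\mu_0>0$ and $\delta\in(0,1)$. Set $k=0$.

*Step 1.* Compute $s_k$. Stop if $\|s_k\|_2\le\epsilon$.

*Step 2.* Keep $\mu_{k+1}=\mu_k$ if this choice satisfies

$$Pred_k:=Pred_k(\mu_{k+1})\ge\frac{\tau_k}{2}[\psi_k(0)-\psi_k(d_{k1})]. \tag{2.11}$$

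Otherwise choose $\mu_{k+1}\ge2\mu_k$ satisfying (2.11).

*Step 3.* Let $Ared_k=P(x_k,\mu_{k+1})-P(x_k+s_k,\mu_{k+1})$ and $r_k=Ared_k/Pred_k$. If $r_k>0$, accept the step and set $x_{k+1}=x_k+s_k$. If not, set $x_{k+1}=x_k$. Put

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,2\|s_k\|_2\},& r_k\ge0.9,\\ \Delta_k,&0.1\le r_k<0.9,\\ \min\{\Delta_k/4,\|s_k\|_2/2\},& r_k<0.1.\end{cases} \tag{2.12}$$

*Step 4.* Choose $B_{k+1}$, increase $k$ by one and return to Step 1.

As in the original analysis, we consider infinite runs in which every step is defined, and we allow the tolerance $\epsilon$ to be zero. In particular $Pred_k\ne0$, so $Pred_k>0$ by (2.11).

## 3. Global Convergence of the Algorithm

**Assumption 3.1.** *(1) $f$ and $c$ are continuously differentiable; (2) $\|B_k\|_2\le M$ and $\Delta_k\le\bar\Delta$ for all $k$, and $\{x_k\}$ is bounded; (3) $\mu_k\to\mu<\infty$.*

These are hypotheses of the original theorem, except that we do not need second derivatives. Every change at least doubles $\mu_k$, so after discarding finitely many iterations we may take $\mu_k=\mu$ for all $k$. Then $P_k=P(x_k,\mu)$ is nonincreasing and bounded below.

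Let $x^*$ be a feasible accumulation point and $I^*=\{i\in I:c_i(x^*)=0\}$. MFCQ at $x^*$ means that the gradients $\nabla c_i(x^*)$, $i\in E$, are linearly independent and that some $z$ satisfies

$$\nabla c_i(x^*)^Tz=0\quad(i\in E),\qquad \nabla c_i(x^*)^Tz>0\quad(i\in I^*). \tag{3.1}$$

Just before their theorem, Liu and Yuan also assume that the normal step vanishes as feasibility is approached. We state this in the form in which their proof uses it.

**(N)** *Along every subsequence with $x_k\to x^*$, we have $d_{k1}\to0$.*

The two added conditions are as follows.

**(A)** *Along every subsequence with $x_k\to x^*$, we have $\nabla c_i(x_k)^Td_{k1}\le O(h_k)$ for $i\in I_k$.*

**(B)** *For every $\rho>0$ there is $\eta>0$ such that $\|x_{k+1}-x_k\|_2>\rho$ implies $r_k\ge\eta$.*

Let $A_k$ be the matrix with columns $\nabla c_i(x_k)$, $i\in E$. For $x_k$ near $x^*$ we have $I_k\subseteq I^*$, and under MFCQ the matrices $G_k=A_k(A_k^TA_k)^{-1}$ exist and are bounded. Terms containing $G_k$ are omitted if $E$ is empty.

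**Lemma 3.2.** *Let $c$ be continuously differentiable, and let $x^*$ be feasible and satisfy MFCQ. There is $L\ge1$ such that, for every $x_k$ near $x^*$, some $w_k$ satisfies $\ell_k(w_k)=0$ and $\|w_k\|_2\le Lh_k$.*

*Proof.* The vector $z_k=z-G_kA_k^Tz$ satisfies $A_k^Tz_k=0$ and tends to $z$ as $x_k\to x^*$. So there is $\gamma>0$ such that $\nabla c_i(x_k)^Tz_k\ge\gamma$ for $i\in I^*$ and $x_k$ near $x^*$. Take

$$w_k=-G_kc_E(x_k)+\beta h_kz_k.$$

It satisfies the linearized equalities. Since $|c_i(x_k)|=O(h_k)$ for $i\in J_k$, it also satisfies the linearized inequalities in $I_k$ when the constant $\beta$ is large enough, and $w_k=O(h_k)$. ∎

**Lemma 3.3.** *Under Assumption 3.1, let $x^*$ be feasible and satisfy MFCQ, (N) and (A). If $x_k\to x^*$ and $Pred_k/\Delta_k\to0$ along some subsequence, then $x^*$ is a Kuhn-Tucker point.*

*Proof.* We work with large $k$ in this subsequence. The symbol $o(\Delta_k)$ denotes a quantity whose ratio to $\Delta_k$ tends to zero, whether or not $\Delta_k\to0$.

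*The first subproblem.* Let $\omega_k=\min\{h_k,\|d_{k1}\|_2\}$, which tends to zero. If $\omega_k>0$, put $t=\omega_k/(Lh_k)\le1$. Then $\|tw_k\|_2\le\omega_k\le\|d_{k1}\|_2$, so $tw_k$ is feasible for (2.3). Also $\ell_k(tw_k)\le(1-t)h_k$ by convexity. Hence

$$\psi_k(0)-\psi_k(d_{k1})\ge\psi_k(0)-\psi_k(tw_k)\ge\frac{\mu\omega_k}{L}-\frac{M\omega_k^2}{2}\ge\frac{\mu\omega_k}{2L}.$$

By (2.11), or trivially if $\omega_k=0$, we obtain

$$\tau_k\omega_k=o(\Delta_k). \tag{3.2}$$

From $\psi_k(d_{k1})\le\psi_k(0)$, $\|d_{k1}\|_2\le\Delta_k$ and (N) we also have

$$\ell_k(d_{k1})\le h_k+\frac{M}{2\mu}\|d_{k1}\|_2^2=h_k+o(\Delta_k). \tag{3.3}$$

Consider the numbers $|\nabla c_i(x_k)^Td_{k1}|$, $i\in E$, and $\nabla c_i(x_k)^Td_{k1}$, $i\in I_k$. They are at most $O(h_k)+o(\Delta_k)$, by (3.3) and (A) respectively. They are also $O(\|d_{k1}\|_2)$, and so they are at most $O(\omega_k)+o(\Delta_k)$. Multiplying by $\tau_k$ and using (3.2) gives

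$$A_k^Tv_k=o(\Delta_k),\qquad \nabla c_i(x_k)^Tv_k\le o(\Delta_k)\quad(i\in I_k). \tag{3.4}$$

*The second subproblem.* Suppose that $x^*$ is not a Kuhn-Tucker point. By Farkas' lemma there is $p$ with $\nabla f(x^*)^Tp<0$, $\nabla c_i(x^*)^Tp=0$ for $i\in E$, and $\nabla c_i(x^*)^Tp\ge0$ for $i\in I^*$. Add a small positive multiple of $z$ to $p$ and scale the sum down. This gives a solution $u$ of (3.1) such that

$$\|u\|_2<1,\qquad \bar\Delta\,|\nabla c_i(x^*)^Tu|<c_i(x^*)\quad(i\in I\setminus I^*), \tag{3.5}$$

$$\alpha:=-\nabla f(x^*)^Tu-\tfrac12M\bar\Delta\|u\|_2^2>0.$$

Put $u_k=u+G_kA_k^T(v_k/\Delta_k-u)$. By (3.1) and (3.4), $u_k\to u$. The vector $d=\Delta_ku_k-v_k$ is feasible for the second subproblem:

- (2.5) holds by the definition of $u_k$.
- (2.6) follows from (3.4), since $\nabla c_i(x_k)^Tu_k$ has a positive limit for each $i\in I^*$.
- (2.7) reads $c_i(x_k)+\Delta_k\nabla c_i(x_k)^Tu_k\ge0$. Both terms are positive for $i\in I^*\setminus I_k$, and (3.5) covers $i\in I\setminus I^*$.
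- (2.8) holds because $\|u_k\|_2<1$.

Consequently $\varphi_k(s_k-v_k)\le\varphi_k(\Delta_ku_k-v_k)$. Since $v_k\to0$ and $\|v_k\|_2\le\Delta_k$, we have $\varphi_k(s-v_k)=\varphi_k(s)-g_k^Tv_k+o(\Delta_k)$ uniformly for $\|s\|_2\le\Delta_k$. The term $g_k^Tv_k$ cancels from the two sides, leaving

$$\varphi_k(s_k)\le\varphi_k(\Delta_ku_k)+o(\Delta_k)\le-\alpha\Delta_k+o(\Delta_k).$$

Finally, $\ell_k(s_k)\le h_k+o(\Delta_k)$ by (2.9) and (3.3). So (2.10) gives $Pred_k\ge\alpha\Delta_k-o(\Delta_k)$, a contradiction. ∎

**Theorem 3.4.** *Under Assumption 3.1, let $x^*$ be a feasible accumulation point of Algorithm 2.1 at which MFCQ holds. If (N), (A) and (B) hold, then $x^*$ is a Kuhn-Tucker point of (1.1)-(1.3).*

*Proof.* Suppose not. By Lemma 3.3 there are $a>0$, $\rho>0$ and $k_0$ such that $Pred_k\ge a\Delta_k$ for all $k$ in

$$K=\{k\ge k_0:\ \|x_k-x^*\|_2\le\rho\}.$$

The gradients of $f$ and $c$ are uniformly continuous on bounded sets, and $\{B_k\}$ is bounded. We may therefore decrease $\rho$ so that $|Ared_k-Pred_k|\le0.9a\|s_k\|_2$ whenever $\|s_k\|_2\le\rho$. Thus, for $k\in K$,

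$$\|s_k\|_2\le\rho\quad\Longrightarrow\quad r_k\ge0.1. \tag{3.6}$$

Longer accepted steps are covered by (B). So there is $b>0$ such that every accepted step with $k\in K$ satisfies

$$P_k-P_{k+1}\ge b\Delta_k\ge b\|x_{k+1}-x_k\|_2. \tag{3.7}$$

Since $P_k$ decreases to $P(x^*,\mu)$, both terms of

$$V_k=\|x_k-x^*\|_2+\frac{P_k-P(x^*,\mu)}{b}$$

are nonnegative, and $V_k\le\rho$ for some $k\ge k_0$. Any such $k$ lies in $K$, and then $V_{k+1}\le V_k$, by (3.7) if the step is accepted and trivially otherwise. By induction, $K$ contains all large $k$.

Now (3.6) and (2.12) give $\Delta_{k+1}\ge\min\{\Delta_k,\rho/4\}$ for all large $k$, so the radii are bounded away from zero. By (3.7), only finitely many steps are accepted. But then $\Delta_k\to0$ by (2.12), a contradiction. ∎

## 4. Discussion of the Added Conditions

Condition (A) is void if no inequality is active at $x^*$. Condition (B) holds if $x_{k+1}-x_k\to0$, since then only finitely many accepted steps are longer than $\rho$, and each has $r_k>0$.

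The next two corollaries give the full original conclusion without assuming (N), (A) or (B). The first changes the algorithm slightly and allows indefinite $B_k$.

**Corollary 4.1.** *Fix $\kappa>0$ and $\eta_0\in(0,0.1]$. Modify Algorithm 2.1 by using the radius $\min\{\delta\Delta_k,\kappa h_k\}$ in (2.3) and by accepting a step exactly when $r_k\ge\eta_0$. Under Assumption 3.1, every feasible accumulation point satisfying MFCQ is a Kuhn-Tucker point.*

*Proof.* The bound $\|d_{k1}\|_2\le\kappa h_k$ gives (N) and (A), and the acceptance rule gives (B). About (2.3), Section 3 uses only that $\|d_{k1}\|_2\le\Delta_k$ and that $d_{k1}$ minimizes $\psi_k$ on the ball of radius $\|d_{k1}\|_2$. About acceptance, it uses only that accepted steps have $r_k>0$ and rejected steps have $r_k<0.1$. These facts remain true. ∎

The second leaves the algorithm unchanged.

**Corollary 4.2.** *Let Assumption 3.1 hold for Algorithm 2.1, and suppose that $d^TB_kd\ge\sigma\|d\|_2^2$ for all $k$ and $d$, where $\sigma>0$. Then every feasible accumulation point satisfying MFCQ is a Kuhn-Tucker point.*

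*Proof.* Near such a point take $w_k$ from Lemma 3.2. Either $\|d_{k1}\|_2\le\|w_k\|_2$, or $w_k$ is feasible for (2.3) and

$$\sigma\|d_{k1}\|_2^2\le2\psi_k(d_{k1})\le2\psi_k(w_k)\le M\|w_k\|_2^2.$$

In both cases $d_{k1}=O(h_k)$, which gives (N) and (A).

For (B) we show that $s_k\to0$. Both subproblems are strongly convex and have $0$ as a feasible point, so

$$\psi_k(0)-\psi_k(d_{k1})\ge\frac\sigma2\|d_{k1}\|_2^2,\qquad -\varphi_k(d_{k2})\ge\frac\sigma2\|d_{k2}\|_2^2.$$

Positive definiteness also gives $\ell_k(d_{k1})\le h_k$. Hence (2.9)-(2.11) yield

$$Pred_k\ge\frac\sigma4\|v_k\|_2^2,\qquad Pred_k\ge-\varphi_k(s_k)\ge\frac\sigma2\|d_{k2}\|_2^2-O(\|v_k\|_2).$$

Let $S=\{k:r_k\ge0.1\}$ and $\varepsilon>0$. Since $\{P_k\}$ converges, $\sum_{k\in S}Pred_k<\infty$, and so $2\|s_k\|_2\le\varepsilon$ for all large $k\in S$. This suffices if $S$ contains all large $k$. Otherwise $\Delta_{k+1}\le\Delta_k/4$ infinitely often, while $\Delta_{k+1}\le\max\{\Delta_k,\varepsilon\}$ for all large $k$. Then $\|s_k\|_2\le\Delta_k\le\varepsilon$ for all large $k$. ∎

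Without (B), a conclusion of the type proved by Powell(1975) remains.

**Corollary 4.3.** *Under Assumption 3.1, suppose that every accumulation point of Algorithm 2.1 is feasible and satisfies MFCQ, (N) and (A). Then at least one of them is a Kuhn-Tucker point.*

*Proof.* Otherwise Lemma 3.3 and the boundedness of $\{x_k\}$ give $a>0$ with $Pred_k\ge a\Delta_k$ for all large $k$. As in Theorem 3.4, (3.6) then holds for all large $k$, and the radii are bounded away from zero. Hence $r_k\ge0.1$ infinitely often, which forces $P_k\to-\infty$, a contradiction. ∎

## 5. Counterexamples

Both examples satisfy all hypotheses of Theorem 3.6 of Liu and Yuan(2001). The functions are twice continuously differentiable, the sequences $\{x_k\}$, $\{\Delta_k\}$ and $\{B_k\}$ are bounded, and $\mu_k$ is constant. Every iterate is feasible, $d_{k1}\to0$, and MFCQ holds at every feasible point. Each subproblem has a unique solution, so the failures do not depend on how ties are broken.

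**Example 5.1** (condition (B) cannot be dropped). The idea of a three-point cycle is due to Yuan(1998). We construct one that fits rule (2.12). Take $n=1$ and no constraints, as the original setting permits. For $j\ge0$ put

$$t_j=2^{-j-2},\qquad a_j=-2t_j,\qquad b_j=1-t_j,\qquad e_j=3+t_j^3.$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac18,\frac18]$ and zero outside $[-\frac14,\frac14]$. Define

$$f(x)=(x-3)\chi(x-3)+\sum_{j\ge0}\Big\{[3t_j^3-t_j^4(x-a_j)]\,\chi\Big(\frac{x-a_j}{t_j}\Big)+[2t_j^3-t_j^4(x-b_j)]\,\chi\Big(\frac{x-b_j}{t_j}\Big)\Big\}.$$

The $j$th summand and its first two derivatives are uniformly $O(t_j)$, so $f$ is twice continuously differentiable. The cutoff functions have disjoint supports, which gives the values of $f$ and $f'$ in Table 1.

We claim that, with $\Delta_0=2$, the algorithm can generate the sequence $\{x_k\}=a_0,b_0,e_0,a_1,b_1,e_1,\dots$. For this sequence choose

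$$B_k=-\frac{f'(x_k)}{x_{k+1}-x_k}\in(0,1).$$

Then $d_{k1}=0$, and the unconstrained minimizer of $\varphi_k$ is $x_{k+1}-x_k$. If it lies in the trust region, it equals $s_k$. In that case $Pred_k=\frac12|f'(x_k)s_k|$, and (2.11) holds with $\mu_k$ unchanged.

Table 1. One cycle, with $t=t_j$.

| $x_k$ | $f(x_k)$ | $f'(x_k)$ | $\Delta_k$ | $s_k$ | $Ared_k$ | $r_k$ |
|---|---|---|---|---|---|---|
| $a_j$ | $3t^3$ | $-t^4$ | in $[1+t,2]$ | $1+t$ | $t^3$ | $>1$ |
| $b_j$ | $2t^3$ | $-t^4$ | $2+2t$ | $2+t+t^3$ | $t^3$ | $>1$ |
| $e_j$ | $t^3$ | $1$ | $4+2t+2t^3$ | $-(3+t+t^3)$ | $5t^3/8$ | in $(0,0.1)$ |

In each row the step lies in the trust region and is accepted, and (2.12) gives the next radius. After the third row the radius is $1+(t+t^3)/2\in[1+t_{j+1},2]$. The claim follows by induction.

Thus $x^*=\lim e_j=3$ is an accumulation point, although $f'(3)=1$. Conditions (N) and (A) hold. Every step is longer than $1$, so no tolerance $\epsilon\le1$ stops the run.

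This example locates one gap in the original proof. Its inequality (3.20) infers $r_k\ge0.1$ along a subsequence from the fact that the radii do not tend to zero there. At the points $e_j$ the radii stay above $1$, while $r_k\to0$.

**Example 5.2** (condition (A) cannot be dropped). For any $\delta\in(0,1)$ let $\theta=\sqrt{1-\delta^2}$, and consider the strongly convex problem

$$\min\ \delta\xi_1+\theta\xi_2+\tfrac12(\xi_1^2+\xi_2^2)\quad\text{s.t.}\quad\xi_2\ge0.$$

Take $x_0=0$, $\Delta_0=1$, $\epsilon=0$ and $B_k=\mathrm{diag}(0,-1)$. The origin is not a Kuhn-Tucker point, since $\delta\ne0$.

Suppose that $x_k=0$ and $\Delta_k=\Delta\le1$, and write $d=(p,q)$. Then $\psi_k(d)=-\frac12q^2+\mu_k\max\{0,-q\}$, so $d_{k1}=(0,\delta\Delta)$ and $\tau_k=1$. The second subproblem is

$$\min\ \delta p+\theta q-\tfrac12q^2\quad\text{s.t.}\quad q\ge0,\quad p^2+(q+\delta\Delta)^2\le\Delta^2.$$

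On its feasible set $0\le q\le1-\delta<\theta$, so $\theta q-\frac12q^2\ge0$. Also $p\ge-\theta\Delta$, with equality only if $q=0$. Hence $d_{k2}=(-\theta\Delta,0)$, $s_k=(-\theta\Delta,\delta\Delta)$ and $g_k^Ts_k=0$. It follows that

$$Pred_k=\tfrac12\delta^2\Delta^2=\psi_k(0)-\psi_k(d_{k1}),\qquad Ared_k=-\tfrac12\Delta^2.$$

The penalty parameter is unchanged, the step is rejected, and $\Delta_{k+1}=\Delta/4$. Therefore $x_k=0$ for all $k$. Conditions (N) and (B) hold, and the whole sequence converges to a point that is not a Kuhn-Tucker point. With a positive tolerance, the algorithm stops at that same point.

This example locates a second gap. The original inequality (3.41) is derived from (3.28) by neglecting a term $O(\|d_{k1}\|_2)$. Here that term has the same order as $\Delta_k$, and it cancels the whole first-order decrease.

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531-547.

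[2] J.V. Burke, A robust trust region method for constrained nonlinear programming problems, *SIAM J. Optim.*, **2** (1992), 325-347.

[3] J.E. Dennis, M. El-Alem, M.C. Maciel, A global convergence theory for general trust-region-based algorithms for equality constrained optimization, *SIAM J. Optim.*, **7** (1997), 177-207.

[4] R. Fletcher, S. Leyffer, Ph.L. Toint, On the global convergence of a filter-SQP algorithm, *SIAM J. Optim.*, **13** (2002), 44-59.

[5] D. Kiessling, S. Leyffer, C. Vanaret, A unified funnel restoration SQP algorithm, arXiv:2409.09208, 2024.

[6] X. Liu, Y. Yuan, A robust trust region algorithm for solving general nonlinear programming, *J. Comput. Math.*, **19** (2001), 309-322.

[7] M.J.D. Powell, Convergence properties of a class of minimization algorithms, in: Nonlinear Programming 2, O.L. Mangasarian, R.R. Meyer, S.M. Robinson, eds., Academic Press, New York, 1975, 1-27.

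[8] J. Rieussec, F. Bastin, Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity, arXiv:2606.30202, 2026.

[9] S.M. Robinson, Stability theory for systems of inequalities. Part I: linear systems, *SIAM J. Numer. Anal.*, **12** (1975), 754-769.

[10] G.A. Shultz, R.B. Schnabel, R.H. Byrd, A family of trust-region-based algorithms for unconstrained minimization with strong global convergence properties, *SIAM J. Numer. Anal.*, **22** (1985), 47-67.

[11] Y. Yuan, On the convergence of a new trust region algorithm, *Numer. Math.*, **70** (1995), 515-539.

[12] Y. Yuan, An example of non-convergence of trust region algorithms, in: Advances in Nonlinear Programming, Y. Yuan, ed., Kluwer, Dordrecht, 1998.
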